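\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}

\title{A one-variable proof of the augmented van Trees inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the augmented van Trees inequality of Young (2026). The proof works with the bias and standard deviation of the estimator as functions of the parameter. It does not use the joint law of parameter and data, or the generalized score on which the existing proof is built. The prior enters only in the last step, so it may be any density, and the minimax form of the inequality needs no prior at all. When the Fisher information is constant, the equality case of the argument identifies the best augmentation. As a by-product, the factors $1.69$ and $1.37$ that Young obtained numerically for pointwise H\"older regression can be replaced by $1.68$ and $1.36$, by calculations that can be checked by hand.
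\end{abstract}

\section{Introduction}\label{sec:intro}

The inequality of \citet{vantrees} bounds the Bayes risk of an arbitrary estimator from below in terms of Fisher information. Since the work of \citet{gill} it has been a standard route to minimax lower bounds. Its classical form requires the prior density to vanish at the ends of the parameter interval, which costs a constant factor in nonparametric problems. \citet{young} moves this boundary condition from the prior to an auxiliary \emph{augmentation function}, and uses the resulting inequality to sharpen the constants in lower bounds for H\"older regression.

This paper gives a simpler proof of Young's inequality, under weaker assumptions. The existing proof differentiates an expectation once, in order to show that the score has mean zero. We observe that if the same differentiation is also applied to the estimator, then the rest of that proof can be replaced by one line of calculus on the parameter interval.

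\subsection{The augmented van Trees inequality, and outline of the argument}

Let $T=[t_1,t_2]$ be a compact interval, and let $(P_t)_{t\in T}$ have densities $p(\cdot,t)$ with respect to a $\sigma$-finite measure $\nu$ on $\cX$. Write $\E_t$ for expectation under $P_t$. The score, the Fisher information and the risk of an estimator $\hat t:\cX\to\R$ are
\[
\rho_t(x):=\frac{\partial_tp(x,t)}{p(x,t)},\qquad
\cI(t):=\E_t[\rho_t^2],\qquad
R(t):=\E_t\bigl[(\hat t-t)^2\bigr].
\]
We set $0/0=0\cdot\infty=0$ and $c/0=\infty$ for $c>0$, and put $\partial_tp=0$ where the two-sided derivative does not exist. A zero of $p(x,\cdot)$ is a minimum, so $\partial_tp=\rho_tp$ holds everywhere. For a prior density $\mu$ and a function $\alpha$ vanishing at $t_1$ and $t_2$, the augmented van Trees inequality states that
\begin{equation}\label{eq:avt}
\int_TR\mu\;\geq\;\frac{\bigl(\int_T\alpha\bigr)^2}{\int_Tw_\alpha^2/\mu},
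\qquad\text{where}\qquad
w_\alpha:=\sqrt{\cI\alpha^2+(\alpha')^2}.
\end{equation}
The classical inequality is the case $\alpha=\mu$. Up to regularity conditions, \eqref{eq:avt} is also the weighted bound of \citet{bobrovsky} and \citet{gill} with weight $\alpha/\mu$; see \citet[equations (1.7)--(1.10)]{tsang}.

Young's proof, like that of Gill and Levit, applies the Cauchy--Schwarz inequality on $\cX\times T$ to $\hat t-t$ and the generalized score $\partial_t(p\alpha)/(p\mu)$. Their inner product is found by integrating by parts for each $x$ and exchanging integrals. The second moment of the generalized score is then expanded, and a differentiation under the integral sign removes the cross term. \citet{tsang} and, for $\alpha=\mu$, \citet{gassiat} integrate over $x$ before integrating by parts, as we shall, but they conclude with the same calculation on $\cX\times T$.

Our argument is as follows. Let $b$ and $s$ be the bias and standard deviation of $\hat t$. Differentiating under the integral sign gives the Cram\'er--Rao inequality $|1+b'|\leq s\sqrt{\cI}$. Since $(\alpha b)'$ integrates to zero,
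\[
\int_T\alpha=\int_T\bigl\{\alpha(1+b')+\alpha'b\bigr\}
\leq\int_T\sqrt{s^2+b^2}\,\sqrt{\cI\alpha^2+(\alpha')^2}
=\int_T\sqrt R\,w_\alpha,
\]
and \eqref{eq:avt} follows by Cauchy--Schwarz. The two terms of $w_\alpha^2$ are thus paired with the two terms of the bias--variance decomposition. Appendix~\ref{app:main} contains the complete proof, including the Cram\'er--Rao step. It is simpler than the existing proof in three respects.
\begin{enumerate}[label=(\roman*)]
\item There is no generalized score, so neither its inner product with the error nor its second moment has to be computed.
\item Integrals are exchanged only once, and for a bounded statistic.
\item The prior is absent until the last step. The minimax bound, for which \citet{young} constructs an optimal prior and checks its regularity, is read off directly.
\end{enumerate}

The ingredients are classical. Treating the Cram\'er--Rao bound as a differential inequality for the bias goes back to \citet{hodges}. \citet{westerberg} and \citet{benhaim} average it against a prior and minimize over $b$, which leads to a boundary value problem. The closest precedent is \citet{browngajek}, who derive explicit Bayes risk bounds from it, among them that of \citet{borovkov}, which is the case $\alpha=\mu/\cI$ of \eqref{eq:avt}. \citet{brownlow} treat the minimax risk in the same spirit. Our contribution is to show that this route gives \eqref{eq:avt} for every $\mu$ and $\alpha$ at once, with no minimization over $b$, no division by $\cI$, and no smoothness of $\mu$ or $\cI$.

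Section~\ref{sec:main} states the inequality and its consequences, and Section~\ref{sec:holder} applies them to H\"older regression. Proofs are in Appendix~\ref{app:proofs}. The proof of the main theorem uses none of the other results.

\section{The augmented van Trees inequality}\label{sec:main}

We state the inequality together with the prior-free bound from which it follows.

\begin{theorem}[Augmented van Trees inequality]\label{thm:main}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item\label{a:model} $p:\cX\times T\to[0,\infty)$ is measurable, each $p(\cdot,t)$ is a probability density with respect to $\nu$, the function $p(x,\cdot)$ is absolutely continuous for $\nu$-almost every $x$, and $\int_T\sqrt{\cI}<\infty$;
\item $\mu$ is a probability density on $T$;
\item\label{a:alpha} $\alpha:T\to\R$ is absolutely continuous and $\alpha(t_1)=\alpha(t_2)=0$.
\end{enumerate}
Then every measurable $\hat t:\cX\to\R$ satisfies
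\begin{equation}\label{eq:free}
\biggl|\int_T\alpha\biggr|\leq\int_T\sqrt R\,w_\alpha,
\end{equation}
and consequently \eqref{eq:avt}.
\end{theorem}

Theorem~1 of \citet{young} asserts \eqref{eq:avt} under the further assumptions that $\cI$ is finite and integrable, that $\mu$ is absolutely continuous, and that $\alpha^2/\mu$ and $(\alpha')^2/\mu$ are integrable.

One convention needs comment. Young takes $1/0=0$. This agrees with our reading of \eqref{eq:avt} whenever $w_\alpha=0$ almost everywhere on $\{\mu=0\}$, a condition that is used implicitly in his proof when $\mu$ is cancelled from the generalized score. With $1/0=0$ the condition cannot be dropped. For example, take $P_t=N(t,1)$ on $[-1,1]$, $\mu(t)=2\sin^2(\pi t)\mathbf 1_{\{t>0\}}$ and $\alpha(t)=\mu(t)+c\mu(-t)$. The right side of \eqref{eq:avt} would be $(1+c)^2/(1+4\pi^2)$ for arbitrary $c$, although $\hat t=0$ has risk at most $1$.

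Bounding $R$ by its supremum in \eqref{eq:free} gives the minimax form. This is Theorem~2 of \citet{young}, without the requirement that $\cI$ and $(\alpha')^2$ be absolutely continuous.

\begin{theorem}\label{thm:minimax}
Under assumption~\ref{a:model} of Theorem~\ref{thm:main}, every estimator satisfies
\begin{equation}\label{eq:minimax}
\sup_{t\in T}R(t)\geq\sup_\alpha\biggl(\frac{\int_T\alpha}{\int_Tw_\alpha}\biggr)^2,
\end{equation}
where $\alpha$ ranges over the nonzero functions satisfying~\ref{a:alpha}.
\end{theorem}

For constant $\cI$, \citet{young} bounds this supremum from below using two families of trial functions, one of which leads to hypergeometric functions. Our proof shows how to evaluate it: the vector $(\sqrt{\cI}\alpha,\alpha')$ should be parallel to $(s,b)$. To state the result, define the increasing bijection $G:[0,1)\to[0,\infty)$ by
\[
G(k):=\int_0^{\pi/2}\frac{k\cos\theta}{1-k\cos\theta}\,d\theta
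=\frac{\arccos(-k)}{\sqrt{1-k^2}}-\frac\pi2,
\]
and for $\lambda>0$ put $r_\lambda:=G^{-1}(\sqrt\lambda)/\sqrt\lambda$.

\begin{theorem}[Optimal augmentation]\label{thm:optimal}
Let $T=[-1,1]$ and assume~\ref{a:model}. If $\cI\equiv\lambda$, then the right side of \eqref{eq:minimax} equals $r_\lambda^2$. Hence $\sup_TR\geq r_\lambda^2$ whenever $\cI\leq\lambda$.
\end{theorem}

The risk bound in the last sentence is what the differential inequality method of \citet{brownlow} produces, and we do not claim it as new. The point of Theorem~\ref{thm:optimal} is that it coincides with the best augmented van Trees bound. In particular it is at least as large as Young's bounds AVT1 and AVT2.

\begin{example}[Explicit bounds]\label{ex:constants}
For every $\lambda>0$,
\[
r_\lambda^2\geq\max\biggl\{\frac1{(1+\sqrt\lambda)^2},\;\frac1{1.68\,(1+\lambda)}\biggr\}.
\]
At $\lambda=(7\pi/6)^2$ we have exactly $r_\lambda^2=3/(4\lambda)$.
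\end{example}

\subsection{Other loss functions}

Replacing Cauchy--Schwarz by H\"older's inequality gives the following. Taking the supremum of the first factor out of the integral recovers Theorem~5 of \citet{young}.

\begin{theorem}\label{thm:loss}
Assume~\ref{a:model} and~\ref{a:alpha}, and let $q,q'>1$ with $1/q+1/q'=1$. Then every estimator satisfies
\[
\biggl|\int_T\alpha\biggr|\leq\int_T\bigl(\E_t|\hat t-t|^q\bigr)^{1/q}\bigl(\E_t|\alpha'(t)+\alpha(t)\rho_t|^{q'}\bigr)^{1/q'}\,dt.
\]
\end{theorem}

\section{Application to minimax function estimation}\label{sec:holder}

Fix $x_0\in\R^d$, $\beta\in(0,2]$ and $L>0$. For $\beta\leq1$, let $\cH(\beta,L)$ consist of the functions with $|f(x)-f(x_0)|\leq L\|x-x_0\|^\beta$ for all $x\in\R^d$. For $\beta>1$, let it consist of the differentiable functions with $\|\nabla f(x)-\nabla f(x_0)\|\leq L\|x-x_0\|^{\beta-1}$ for all $x$. We observe $n$ independent copies of $(X,Y)$, where $Y\mid X\sim N(f(X),\sigma^2)$ and $X$ has a density $p_X$ that is continuous and positive at $x_0$. Put
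\[
a:=\frac{2\beta}{2\beta+d},\qquad M:=\frac L{1\vee\beta},\qquad
\kappa:=\int_{\R^d}(1-\|u\|^\beta)_+^2\,du=\frac{2\beta^2\pi^{d/2}}{(\beta+d)(2\beta+d)\Gamma(1+d/2)}.
\]
In this notation, the normalizing sequence in Theorem~6 of \citet{young} is
\[
B_n:=a^a(1-a)^{1-a}M^{2(1-a)}\biggl(\frac{\sigma^2}{n\kappa\,p_X(x_0)}\biggr)^a.
\]

\begin{theorem}[Pointwise H\"older lower bound]\label{thm:holder}
In this model,
\[
\liminf_{n\to\infty}\frac1{B_n}\inf_{\hat f}\sup_{f\in\cH(\beta,L)}\E_f\bigl[(\hat f(x_0)-f(x_0))^2\bigr]
\geq\max\biggl\{\frac1{1.68},\;\frac{d+2\beta}{(\sqrt d+\sqrt{2\beta})^2}\biggr\}.
\]
When $(\beta,d)=(2,1)$, the left side is at least $1/1.36$.
\end{theorem}

Young's factors are $1.69$ and $1.37$. The gain in size is slight, but numerical optimization is no longer needed, since two explicit values of $G$ suffice. The second term in the maximum tends to $1$ as $d\to\infty$, in line with his high-dimensional constant. These are not the best available constants for normal errors. There the hardest subfamily method, combined with numerical results on the bounded normal mean, gives the factor $1.25$ \citep{dlm,donoholiu}. Theorem~\ref{thm:optimal}, by contrast, uses the model only through its Fisher information.

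\section{Discussion}

The augmented van Trees inequality is the Cram\'er--Rao inequality for biased estimators, integrated against a test function $\alpha$. Seen this way, the boundary condition belongs to $\alpha$ because $\alpha$ is the function that is integrated by parts. The prior is only a weight in a final application of Cauchy--Schwarz, which is why it needs no regularity.

The earlier proof takes about a page, so the saving in length is necessarily modest. The shorter argument also has a visible equality case, which is what leads to Theorem~\ref{thm:optimal}. We have not revisited Young's upper bounds for H\"older regression, his joint limit in $n$ and $d$, or his multivariate extension for irregular models.

\appendix

\section{Proofs of results}\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:minimax}}\label{app:main}

\begin{proof}
Moving $\hat t$ to the nearest point of $T$ does not increase $R$, so assume that $\hat t$ is bounded. Let $b(t):=\E_t\hat t-t$, and let $s(t)$ be the standard deviation of $\hat t$ under $P_t$, so that $R=s^2+b^2$.

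The function $\E_t|\rho_t|\leq\sqrt{\cI(t)}$ is integrable on $T$. For bounded measurable $g$, Fubini's theorem therefore gives
\[
\E_tg-\E_{t_1}g=\int_\cX g(x)\int_{t_1}^t\partial_up(x,u)\,du\,d\nu(x)=\int_{t_1}^t\E_u[g\rho_u]\,du.
\]
Taking $g=1$ shows that $\E_t\rho_t=0$ for almost every $t$. Taking $g=\hat t$ then shows that $b$ is absolutely continuous and that, almost everywhere,
\begin{equation}\label{eq:cr}
1+b'(t)=\E_t\bigl[(\hat t-\E_t\hat t)\rho_t\bigr],
\qquad\text{so}\qquad
|1+b'|\leq s\sqrt{\cI}.
\end{equation}
The product $\alpha b$ is absolutely continuous and vanishes at $t_1$ and $t_2$, so $\int_T(\alpha b)'=0$. By \eqref{eq:cr} and Cauchy--Schwarz in $\R^2$,
\begin{equation}\label{eq:line}
\biggl|\int_T\alpha\biggr|
=\biggl|\int_T\bigl\{\alpha(1+b')+\alpha'b\bigr\}\biggr|
\leq\int_T\bigl(s\sqrt{\cI}\,|\alpha|+|b|\,|\alpha'|\bigr)
\leq\int_T\sqrt R\,w_\alpha.
\end{equation}
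This proves \eqref{eq:free}, and hence \eqref{eq:minimax}. If $\int_Tw_\alpha^2/\mu=\infty$, then \eqref{eq:avt} is trivial. Otherwise $w_\alpha=0$ almost everywhere on $\{\mu=0\}$, and Cauchy--Schwarz gives $(\int_T\sqrt R\,w_\alpha)^2\leq\int_TR\mu\cdot\int_Tw_\alpha^2/\mu$. This proves \eqref{eq:avt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
Let $\cI\equiv\lambda$, and write $r:=r_\lambda$ and $k:=r\sqrt\lambda<1$. For $|y|\leq r$ set $v(y):=1-\sqrt{\lambda(r^2-y^2)}\geq1-k$. The substitution $y=r\sin\theta$ gives
\[
\int_{-r}^r\frac{dy}{v(y)}=\frac{2G(k)}{\sqrt\lambda}=2.
\]
Hence $y\mapsto1-\int_{-r}^y1/v$ has a continuously differentiable, decreasing inverse $b_0:[-1,1]\to[-r,r]$, with $b_0(\pm1)=\mp r$ and $b_0'=-v(b_0)$. Put $s_0:=\sqrt{r^2-b_0^2}$, so that $1+b_0'=\sqrt\lambda\,s_0$. For any absolutely continuous $\alpha$, integration by parts gives
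\begin{equation}\label{eq:boundary}
\int_T\alpha-r\{\alpha(-1)+\alpha(1)\}=\int_T\bigl(\sqrt\lambda\,\alpha s_0+\alpha'b_0\bigr).
\end{equation}
The right side has absolute value at most $r\int_Tw_\alpha$. The supremum in \eqref{eq:minimax} is therefore at most $r^2$.

For the reverse inequality, let $\alpha_0:=1/(1-\sqrt\lambda\,s_0)$. This function is continuous on $T$, continuously differentiable in its interior and unimodal, so it is absolutely continuous. It satisfies $\alpha_0(\pm1)=1$. Since $b_0'=-1/\alpha_0$, we have $s_0'=b_0/(s_0\alpha_0)$ in the interior of $T$, and so
\[
\bigl(\sqrt\lambda\,\alpha_0,\;\alpha_0'\bigr)=\frac{\sqrt\lambda\,\alpha_0}{s_0}\,(s_0,b_0).
\]
Thus \eqref{eq:boundary} reads $\int_T\alpha_0=r\bigl(2+\int_Tw_{\alpha_0}\bigr)$. Let $\chi_\delta(t):=\min\{1,(1-|t|)/\delta\}$. Then $\alpha_0\chi_\delta$ satisfies~\ref{a:alpha}, and as $\delta\searrow0$,
\[
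\int_T\alpha_0\chi_\delta\to\int_T\alpha_0,
\qquad
\int_Tw_{\alpha_0\chi_\delta}\leq\int_Tw_{\alpha_0}+\int_T\alpha_0|\chi_\delta'|\to\int_Tw_{\alpha_0}+2.
\]
So the supremum equals $r^2$. The last assertion follows from Theorem~\ref{thm:minimax}, because $w_\alpha$ is nondecreasing in $\cI$.
\end{proof}

\subsection{Proof of the bounds in Example~\ref{ex:constants}}

\begin{proof}
The exact value follows from $G(\sqrt3/2)=7\pi/6$. In general, with $k:=r_\lambda\sqrt\lambda$, we have $r_\lambda=k/G(k)=H(k)$, where
\[
H(k):=\biggl(\int_0^{\pi/2}\frac{\cos\theta\,d\theta}{1-k\cos\theta}\biggr)^{-1}.
\]
Since $1-k\cos\theta\geq1-k$, we get $r_\lambda\geq1-r_\lambda\sqrt\lambda$, which is the first bound.

The second bound says that $k^2+H(k)^2\geq1/1.68$. This is clear for $k\geq\sqrt3/2$. By Cauchy--Schwarz, $H(k)$ is the minimum of $\int_0^{\pi/2}(1-k\cos\theta)g(\theta)^2\cos\theta\,d\theta$ over functions $g$ with $\int_0^{\pi/2}g(\theta)\cos\theta\,d\theta=1$. As a minimum of affine functions of $k$, it is concave. Moreover,
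\[
H(0)=1,\qquad
H(1/2)=\Bigl(\frac{8\pi}{3\sqrt3}-\pi\Bigr)^{-1}>0.5898,\qquad
H(\sqrt3/2)=\frac{3\sqrt3}{7\pi}>0.23628.
\]
Checking the endpoints and using concavity, we obtain
\[
H(k)+0.821k\geq1\quad\text{on }[0,1/2],
\qquad
H(k)+0.966k\geq1.0728\quad\text{on }[1/2,\sqrt3/2].
\]
Now $k^2+H^2\geq(H+ck)^2/(1+c^2)$ for every $c$, and both $1+0.821^2$ and $(1+0.966^2)/1.0728^2$ are less than $1.68$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
As before, we may assume that $\hat t$ takes values in $T$. By \eqref{eq:cr} and $\E_t\rho_t=0$,
\[
\alpha(1+b')+\alpha'b=\E_t\bigl[(\hat t-t)(\alpha\rho_t+\alpha')\bigr]
\]
almost everywhere. Substitute this into the equality in \eqref{eq:line}, and apply H\"older's inequality for each $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
We use the submodel of \citet{young}, rounded at the edge of its support so that it is differentiable when $\beta>1$. Fix $\lambda,\varepsilon>0$, and for $t\in[-1,1]$ let
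\[
f_t(x):=tMh^\beta K\Bigl(\frac{x-x_0}h\Bigr),\qquad
K(u):=\frac{(1-\|u\|^\beta)_+^{1+\varepsilon}}{1+\varepsilon},\qquad
h^{2\beta+d}:=\frac{\lambda\sigma^2}{nM^2\kappa\,p_X(x_0)}.
\]
On $(-\infty,1]$, the map $z\mapsto z_+^{1+\varepsilon}/(1+\varepsilon)$ is continuously differentiable with derivative in $[0,1]$. Hence $|K(u)-K(0)|\leq\|u\|^\beta$, and $\|\nabla K(u)\|\leq\beta\|u\|^{\beta-1}$ when $\beta>1$. It follows that $f_t\in\cH(\beta,L)$.

This Gaussian submodel satisfies~\ref{a:model}. Its Fisher information does not depend on $t$, and as $n\to\infty$ it satisfies
\[
\cI=\frac{nM^2h^{2\beta+d}}{\sigma^2}\int_{\R^d}K(u)^2p_X(x_0+hu)\,du\;\longrightarrow\;\frac\lambda\kappa\int_{\R^d}K^2<\lambda.
\]
Since $f_t(x_0)=tMh^\beta/(1+\varepsilon)$, Theorem~\ref{thm:optimal} shows that for large $n$ the minimax risk is at least
\[
\frac{M^2h^{2\beta}r_\lambda^2}{(1+\varepsilon)^2}=\frac{B_nA(\lambda)}{(1+\varepsilon)^2},
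\qquad\text{where}\qquad
A(\lambda):=\frac{\lambda^ar_\lambda^2}{a^a(1-a)^{1-a}}.
\]
Letting $\varepsilon\searrow0$, the limit inferior in the theorem is at least $A(\lambda)$ for every $\lambda>0$.

At $\lambda=a/(1-a)=2\beta/d$ we have $A(\lambda)=(1+\lambda)r_\lambda^2$, and Example~\ref{ex:constants} gives the first claim. If $(\beta,d)=(2,1)$, then $a=4/5$, and the choice $\lambda=(7\pi/6)^2$ gives
\[
A(\lambda)^{-5}=\frac{4^4}{5^5}\Bigl(\frac43\Bigr)^5\Bigl(\frac{7\pi}6\Bigr)^2<4.64<1.36^5.\qedhere
\]
\end{proof}

\end{document}
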